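# On the topology of extreme points in quasi-regular semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feasible sets of linear semidefinite programming problems that attain the Barvinok–Pataki rank bound are considered. They include the feasible sets of the quasi-regular problems, for which Zhadan's simplex method is designed. Let $n$ be the order of the matrices, let $r\ge2$ be the least rank of a feasible matrix, and let the number of independent equations be $r(r+1)/2+p$. For $p=0$ the extreme points are shown to form a manifold diffeomorphic to $\mathbb R^{r(n-r)}$. If $p=1$, $r\ge3$, and the feasible set is bounded and is not a single point, they form a manifold diffeomorphic to the sphere of dimension $r(n-r)-1$. For bounded feasible sets with $p\le r-2$, the rank $r$ is proved to equal the Krasnoselskii genus of the set of unit vectors annihilated by no feasible matrix. Examples show that the sphere theorem fails for $r=2$ and for $2\le p<r$, and that the genus formula fails for $p=r-1$.

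**Keywords** Linear semidefinite programming · Extreme points · Quasi-regular problem · Barvinok–Pataki bound · Krasnoselskii genus

## 1 Introduction

In a semidefinite programming problem with $m$ equality constraints, the rank $s$ of an extreme point satisfies $s_\triangle=s(s+1)/2\le m$ [1,2]. The simplex method of Zhadan [3] is designed for problems in which this bound is nearly an equality at every extreme point. Such a point is called *regular* if $s_\triangle=m$. The problem is called *quasi-regular* if all its extreme points are nondegenerate and satisfy $s_\triangle>m-s$. Quasi-regular feasible sets thus play the part of simple polyhedra in linear programming. In [3] the property is a hypothesis, and the sets that possess it are not described.

Let $r$ be the least rank of a feasible matrix. We call $p=m-r_\triangle$ the *excess* of the problem. Quasi-regularity means that $p\le r-1$ and that the extreme points are nondegenerate. All of them then have rank $r$.

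Most earlier work concerns the values that $p$ can take. In [4] it is proved that a bounded feasible set of order $n>r\ge2$ cannot have $p=0$. Closely related results on multiple eigenvalues are given in [5]. In [6] the rank bound is improved for problems without a strictly feasible point. Local minima on the set of feasible matrices of bounded rank are studied in [7,8], and the condition $m<r_\triangle+r$ appears in [8] as well.

More is known about the structure when $r=2$ and $p=1$. A bounded problem then corresponds to three quadratic forms without a common nontrivial real zero. If their determinantal curve is smooth and $n\ge4$, this curve is hyperbolic, apart from an exceptional family with $n=4$ [9,10,11]. These arguments use the geometry of plane curves. I know of no structure theorem of this kind for $r\ge3$.

This paper asks what the set of extreme points of a quasi-regular problem looks like. For the two smallest values of the excess, under the assumptions listed below, the answer depends only on $n$ and $r$.

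* If $p=0$ and $r\ge2$, the extreme points form a manifold diffeomorphic to $\mathbb R^{r(n-r)}$ (Theorem 1).
* If the feasible set is bounded and $p\le r-2$, the absence of matrices of rank below $r$ is always explained by an obstruction of Borsuk–Ulam type. More exactly, $r$ is the genus of the set of unit vectors annihilated by no feasible matrix (Theorem 2).
* If the feasible set is bounded and is not a point, $p=1$ and $r\ge3$, then the extreme points form a manifold diffeomorphic to $S^{r(n-r)-1}$ (Theorem 3).

Theorem 3 is the main result. It describes the extremal case of the theorem of [4], that is, bounded sets that exclude all ranks below $r$ with the fewest possible equations. None of the three theorems assumes nondegeneracy or general position of the data.

Section 2 collects the facts needed about feasible matrices of least rank. Regular extreme points are treated in Sect. 3. The genus formula is obtained in Sect. 4 and is used in Sect. 5 to prove the sphere theorem. Section 6 contains the examples.

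The notation mostly follows [3]. Thus $\mathbb S^n$ is the space of real symmetric matrices of order $n$, $M_1\bullet M_2=\operatorname{tr}(M_1M_2)$, and $\mathcal R(X)$ is the column space of $X$. A semicolon joins blocks in a column. For a subspace $N\subseteq\mathbb R^n$, we denote by $\mathbb S(N)$ the space of symmetric matrices with column space in $N$, and by $V|_N$ the restriction to $N$ of the quadratic form $V$. The sphere and the real projective space of dimension $k$ are $S^k$ and $\mathbb P^k$. Standard facts of Morse theory and algebraic topology can be found in [12,13].

## 2 The semidefinite problem and its extreme points

Consider the problem

$$\min\ C\bullet X,\qquad A_i\bullet X=b^i,\quad 1\le i\le m,\qquad X\succeq0, \tag{1}$$

with linearly independent matrices $A_i\in\mathbb S^n$. Write $\mathcal AX=[A_1\bullet X;\dots;A_m\bullet X]$ and $V(u)=C-\sum_iu^iA_i$. We assume throughout that the feasible set $\mathcal F$ is nonempty and that the least rank $r$ of its elements is at least two. Put

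$$p=m-r_\triangle,\qquad c=n-r,\qquad \mathcal E=\{X\in\mathcal F:\operatorname{rank}X=r\}.$$

The set $\mathcal E$ is closed. For a subspace $N$, the set $\mathcal F_N=\mathcal F\cap\mathbb S(N)$ is a face of $\mathcal F$. It is the feasible set of the problem *restricted to* $N$, which has order $\dim N$.

Let $X\in\mathcal E$ and $L=\mathcal R(X)$. The map $\mathcal A$ is injective on $\mathbb S(L)$, since otherwise a line through $X$ would lead to a feasible matrix of smaller rank. Hence $\mathcal F_L=\{X\}$, the point $X$ is extreme, and $p\ge0$.

We shall always have $p\le r-1$, so that $m<(r+1)_\triangle$. By the rank bound, $\mathcal E$ is then exactly the set of extreme points of $\mathcal F$. In particular, every nonempty face $\mathcal F_N$ meets $\mathcal E$.

We use the following theorem of Barvinok [4].

**(B)** *Let $k\ge2$. Suppose that the cone of positive semidefinite matrices of order at least $k+1$ has a nonempty bounded intersection with an affine subspace of codimension at most $k_\triangle$. Then this intersection contains a matrix of rank at most $k-1$.*

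A point $X\in\mathcal F$ is *nondegenerate* if no nontrivial linear combination $V$ of the $A_i$ satisfies $VX=0$ [14]. Let $G$ be the Grassmann manifold of $r$-dimensional subspaces of $\mathbb R^n$.

Given $X\in\mathcal E$, choose an orthonormal basis in which $X=\operatorname{diag}(Z_0,0)$ with $Z_0\succ0$. The nearby matrices of rank $r$ are

$$X(Z,W)=[I_r;W]\,Z\,[I_r;W]^T,\qquad Z\succ0,\quad W\in\mathbb R^{c\times r}. \tag{2}$$

Here $W$ is the usual coordinate of the column space in $G$. The next assertion is a form of the standard computation in [7,8].

**Proposition 1** *Let all points of $\mathcal E$ be nondegenerate. Then $\mathcal E$ is a smooth manifold of dimension $rc-p$, and $X\mapsto\mathcal R(X)$ is an injective immersion of $\mathcal E$ into $G$. The image of the tangent space at $X$ is*

$$T_X=\left\{W:\ \mathcal A\begin{bmatrix}Y&Z_0W^T\\ WZ_0&0\end{bmatrix}=0\ \text{ for some }Y\in\mathbb S^r\right\}. \tag{3}$$

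*The point $X$ is critical for the objective function on $\mathcal E$ if and only if $V(u)X=0$ for some $u$. In that case $V(u)=\operatorname{diag}(0,V_{22})$, and the Hessian is the restriction to $T_X$ of the form*

$$W\mapsto2\operatorname{tr}(V_{22}WZ_0W^T). \tag{4}$$

*Proof* The normal space to the manifold (2) at $X$ consists of the matrices $V$ with $VX=0$. Nondegeneracy therefore means that $\mathcal A$ is a submersion on this manifold at $X$. This gives the dimension $r_\triangle+rc-m$, formula (3), and the description of the critical points.

Since $\mathcal A$ is injective on $\mathbb S(\mathcal R(X))$, both the map $X\mapsto\mathcal R(X)$ and its differential are injective. Finally, at feasible points of the form (2) the objective function equals $\langle b,u\rangle+\operatorname{tr}(V_{22}WZW^T)$, which gives (4). □

## 3 Problems with regular extreme points

Let $p=0$. Then $\mathcal A$ maps $\mathbb S(\mathcal R(X))$ bijectively onto $\mathbb R^m$ for each $X\in\mathcal E$. Hence no nontrivial combination of the $A_i$ vanishes on $\mathcal R(X)$, and all extreme points are nondegenerate.

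**Theorem 1** *Let $p=0$ and $r\ge2$. Then $\mathcal E$ is diffeomorphic to $\mathbb R^{r(n-r)}$. If, in addition, the objective function is bounded below on $\mathcal F$, then the conditions $X\in\mathcal E$ and $V(u)X=0$ imply $V(u)\succeq0$.*

*Proof* For $c=0$ the feasible set is a point and both assertions are immediate. Let $c\ge1$, let $X\in\mathcal E$ have column space $L$, and suppose that $V(u)X=0$.

Take a unit vector $h\perp L$ and put $N=L+\mathbb Rh$. The face $\mathcal F_N$ contains no matrix of rank below $r$, so by (B) it is unbounded. Thus there is a nonzero $D\in\mathbb S(N)$ with $D\succeq0$ and $\mathcal AD=0$. Since $\mathcal A$ is injective on $\mathbb S(L)$, we have $h^TDh>0$. Moreover,

$$C\bullet D=V(u)\bullet D=(h^TV(u)h)(h^TDh). \tag{5}$$

If the objective function is bounded below, then $C\bullet D\ge0$. As $h$ is arbitrary, $V(u)\succeq0$.

Now take $C=I_n$. Then (5) gives $V_{22}\succ0$ at every critical point. Such a point is the unique minimizer of the trace on $\mathcal F$, and by (4) its Hessian is positive definite. So the trace is a proper nonnegative function on $\mathcal E$ whose only critical point is a nondegenerate minimum. The Morse lemma and the gradient flow represent $\mathcal E$ as a ball with an open collar attached. Hence $\mathcal E$ is diffeomorphic to $\mathbb R^{rc}$. □

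At a regular point, the simplex method of [3] finds $u$ by making the upper left block of $V(u)$ vanish. Theorem 1 shows that, in a solvable problem with $p=0$ and $r\ge2$, the current point is optimal exactly when the off-diagonal block vanishes too. The remaining block need not be examined.

## 4 The least rank as a genus

In this section $\mathcal F$ is bounded and $p\le r-2$. Consider the open symmetric set

$$\mathcal I=\{v\in S^{n-1}:\ Xv\ne0\ \text{ for all }X\in\mathcal F\}.$$

Equivalently, $v\in\mathcal I$ if the problem restricted to $v^\perp$ is infeasible.

**Definition 1** The *genus* $\gamma(\mathcal I)$ is the least $k$ for which there is a continuous odd map $\mathcal I\to\mathbb R^k\setminus\{0\}$. The empty set has genus zero.

Each $X\in\mathcal E$ gives an odd map $v\mapsto Xv$ from $\mathcal I$ to $\mathcal R(X)\setminus\{0\}$. Hence $\gamma(\mathcal I)\le r$. We obtain the opposite inequality by a minimax argument for the second smallest eigenvalue of a dual slack matrix. The local analysis of multiple eigenvalues follows ideas of Berkolaiko and Zelenko [15]; the part that we need is proved below.

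Since $\mathcal F$ is bounded, some combination of the $A_i$ is positive definite. After a congruence, which preserves ranks and genus, and a recombination of the equations, we may assume that

$$\mathcal F=\{X\succeq0:\ \operatorname{tr}X=1,\ \mathcal BX=0\},\qquad \mathcal BX=[B_1\bullet X;\dots;B_{m-1}\bullet X].$$

The matrix $C$ is at our disposal. Choose it so that the map $(u,t)\mapsto C-\sum u^iB_i-tI_n$ on $\mathbb R^{m-1}\times\mathbb R$ is transversal to all manifolds of symmetric matrices of fixed rank. Almost every $C$ has this property. The matrices of corank $s$ have codimension $s_\triangle$, and $m<(r+1)_\triangle$. Consequently:

(i) no eigenvalue of $C-\sum u^iB_i$ has multiplicity greater than $r$;

(ii) if an eigenspace $L$ has dimension $r$, then the restrictions of $I_n,B_1,\dots,B_{m-1}$ to $L$ span all quadratic forms on $L$.

Put $\tau=\lambda_{\max}(C)$ and $\kappa=\tau-\lambda_{\min}(C)$. By compactness there is $\varepsilon_0>0$ such that every $X\succeq0$ with $\operatorname{tr}X=1$ and $\|\mathcal BX\|\le\varepsilon_0$ has rank at least $r$. Take $\delta>0$ with $4\delta\kappa\le\varepsilon_0^2$, and set

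$$M(u)=C-\sum_{i=1}^{m-1}u^iB_i-\delta\|u\|^2I_n .$$

Let $\lambda_1(u)\le\lambda_2(u)\le\dots$ be the eigenvalues of $M(u)$, and let $L_j(u)$ be the eigenspace of $\lambda_j(u)$. The functions $\lambda_j$ are semialgebraic and locally Lipschitz, and their upper level sets are compact. By first-order perturbation theory, the one-sided derivative of $\lambda_j$ in a direction $\xi$ is an eigenvalue of the form $(M'(u)\xi)|_{L_j(u)}$.

Call $u$ *critical for* $\lambda_j$ if no $\xi$ makes this form positive definite. By separation, this happens exactly when there is a matrix $X$ such that

$$X\succeq0,\quad\operatorname{tr}X=1,\quad\mathcal R(X)\subseteq L_j(u),\quad (M'(u)\xi)\bullet X=0\ \text{ for all }\xi. \tag{6}$$

It follows from (6) that the critical points form a closed set.

**Proposition 2** *Let (6) hold with $\lambda_j(u)\le\tau$, and put $L=L_j(u)$. Then $\dim L=r$ and $\mathcal R(X)=L$. The forms $(M'(u)\xi)|_L$ fill the hyperplane $\{H\in\mathbb S(L):H\bullet X=0\}$.*

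*Proof* The last condition in (6) reads $\mathcal BX=-2\delta u$. Hence

$$\lambda_j(u)=M(u)\bullet X=C\bullet X+\delta\|u\|^2 .$$

Thus $\delta\|u\|^2\le\kappa$ and $\|\mathcal BX\|^2\le4\delta\kappa\le\varepsilon_0^2$. So $\operatorname{rank}X\ge r$, and (i) gives the first two assertions.

The forms in question lie in the stated hyperplane. By (ii), together with the identity they span $\mathbb S(L)$. They therefore fill the hyperplane. □

Let $t_0=\max_u\lambda_1(u)$. For $X\in\mathcal F$ we have $M(u)\bullet X\le C\bullet X\le\tau$, so $t_0\le\tau$.

On the open set $\Omega=\{u:\lambda_2(u)>t_0\}$ the smallest eigenvalue is simple. Its eigenspace defines a continuous map $e:\Omega\to\mathbb P^{n-1}$.

Let $\Lambda$ be the set of those $u\in\Omega$ at which $\lambda_2$ has multiplicity $r$. It is semialgebraic and, by (i), closed in $\Omega$. By (ii) it is empty or a smooth submanifold of dimension $p$. Its tangent space at $u$ consists of the $\xi$ for which $(M'(u)\xi)|_{L_2(u)}$ is a multiple of the identity.

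**Proposition 3** *Let $t_0<t\le\tau$. There is $\varepsilon\in(0,t-t_0)$ such that every $(r-1)$-cycle modulo 2 in $\{\lambda_2\ge t-\varepsilon\}$ is homologous in $\Omega$ to a cycle in $\{\lambda_2\ge t+\varepsilon\}$.*

*Proof* Let $K$ be the compact set of critical points of $\lambda_2$ on the level $t$. By Proposition 2, $K\subseteq\Lambda$. We construct two deformations of $\mathbb R^{m-1}$, neither of which decreases $\lambda_2$.

*A deformation near $K$.* Let $u\in K$, and let $\xi$ be a unit normal to $\Lambda$ at $u$. The form $(M'(u)\xi)|_{L_2(u)}$ is nonzero and is orthogonal to a matrix that is positive definite on $L_2(u)$. So it has a negative eigenvalue. By compactness, its least eigenvalue is bounded above by a negative constant for all $u\in\Lambda$ near $K$ and all unit normals $\xi$.

For small $s$, the invariant subspace of $M(u+s\xi)$ belonging to $\lambda_2,\dots,\lambda_{r+1}$ depends smoothly on $(u,\xi,s)$. In a local smooth orthonormal frame, the matrix acts on this subspace as

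$$\lambda_2(u)I_r+sH(u,\xi,s),$$

where $H$ is smooth and $H(u,\xi,0)=(M'(u)\xi)|_{L_2(u)}$. For $s\ge0$ we obtain

$$\lambda_2(u+s\xi)=\lambda_2(u)+s\,\lambda_{\min}(H(u,\xi,s)).$$

The last factor is uniformly negative and uniformly Lipschitz in $s$. Therefore $\lambda_2(u+s\xi)$ decreases on an interval $0\le s\le s_0$ that does not depend on $u$ and $\xi$.

Write the points of the resulting tube as $u+\nu$, with $\nu$ normal to $\Lambda$ at $u$. Take a continuous function $\chi$ with values in $[0,1]$ and compact support in the tube, equal to one on a neighborhood $O$ of $K$. The homotopy

$$u+\nu\ \mapsto\ u+(1-\theta\chi(u+\nu))\,\nu,\qquad0\le\theta\le1, \tag{7}$$

extended by the identity, does not decrease $\lambda_2$ and carries $O$ into $\Lambda$. If $K$ is empty, we take $O$ empty.

*A deformation away from $K$.* Denote by $K_\rho$ the open $\rho$-neighborhood of $K$, and choose $\rho>0$ with $K_{2\rho}\subseteq O$. For a small $\varepsilon_1\in(0,t-t_0)$, the compact set

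$$Q=\{|\lambda_2-t|\le\varepsilon_1\}\setminus K_\rho$$

contains no critical points. If $M'(u)\xi$ is positive definite on $L_2(u)$, then the same $\xi$ has this property, with a uniform bound, at all nearby points. A partition of unity therefore gives a smooth compactly supported vector field, of norm at most one, along which $\lambda_2$ never decreases and grows in $Q$ at a rate of at least some $\beta>0$.

Put $\varepsilon=\min\{\varepsilon_1,\beta\rho/2\}$ and $P=\{\lambda_2\ge t+\varepsilon\}$. Follow the field for time $\rho$ from a point of $\{\lambda_2\ge t-\varepsilon\}$. If the trajectory meets $K_\rho$, it ends in $O$. Otherwise it ends in $P$.

Applying this flow and then (7), we move the given cycle, inside $\Omega$, into the compact semialgebraic set

$$P'=P\cup\bigl(\Lambda\cap\{\lambda_2\ge t-\varepsilon\}\bigr).$$

Triangulate $P'$ with $P$ as a subcomplex. The simplices not contained in $P$ have dimension at most $p\le r-2$. Hence $H_{r-1}(P',P;\mathbb Z_2)=0$, and the cycle is homologous to one in $P$. □

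**Theorem 2** *Let $\mathcal F$ be bounded and $p\le r-2$. Then $\gamma(\mathcal I)=r$. In particular, $\mathcal I$ is nonempty.*

*Proof* Let $\omega$ be the generator of $H^1(\mathbb P^{n-1};\mathbb Z_2)$. Call an $(r-1)$-cycle in $\Omega$ *essential* if $e^*\omega^{r-1}$ is nonzero on it.

We first construct an essential cycle. A maximizer $u_0$ of $\lambda_1$ is critical for $\lambda_1$. Let $L$ and $X$ be given by Proposition 2. For a unit vector $z\in L$, put

$$H(z)=I_L-\frac{zz^T}{z^TXz}.$$

Then $H(z)\bullet X=0$. The vector $z$ is an eigenvector of $H(z)$ with a negative eigenvalue, and all other eigenvalues on $L$ equal one. By Proposition 2 we can choose $\xi(z)$, depending linearly on $H(z)$, such that $(M'(u_0)\xi(z))|_L=H(z)$.

As $s\downarrow0$, uniformly in $z$,

$$\lambda_2(u_0+s\xi(z))=t_0+s+O(s^2),\qquad e(u_0+s\xi(z))\to\mathbb Rz .$$

For small $s$ we thus obtain a map from the projective space of $L$ to $\Omega$. Its composition with $e$ is homotopic to the linear inclusion $\mathbb P^{r-1}\subseteq\mathbb P^{n-1}$, so it defines an essential cycle.

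Let $t_*$ be the supremum of those $t>t_0$ for which $\{\lambda_2\ge t\}$ contains an essential cycle. Then $t_*>t_0$, and Proposition 3 excludes $t_*\le\tau$. Hence an essential cycle lies in $\{\lambda_2>\tau\}$.

Let $\lambda_2(u)>\tau$. If some $X\in\mathcal F$ annihilated the line $e(u)$, we would have

$$\tau<\lambda_2(u)\le M(u)\bullet X\le C\bullet X\le\tau,$$

which is impossible. So $e$ maps the cycle into $\mathcal I/\{\pm1\}$, and $\omega^{r-1}$ is nonzero on this set.

A continuous odd map $\mathcal I\to\mathbb R^{r-1}\setminus\{0\}$ would induce a map $\mathcal I/\{\pm1\}\to\mathbb P^{r-2}$ under which $\omega$ is the pullback of the class of the double covering. This would force $\omega^{r-1}=0$. Therefore $\gamma(\mathcal I)\ge r$. □

## 5 Bounded problems with excess one

Assume now that $\mathcal F$ is bounded, $p=1$ and $r\ge3$. Then $n\ge r+1$ and Theorem 2 applies. We argue by induction on $n$. The induction is possible because a restricted problem can be degenerate only when its feasible set is a single point.

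**Proposition 4** *Let $\dim N\ge r+1$ and $\mathcal F_N\ne\emptyset$. Then the forms $A_i|_N$ are linearly independent. If $\mathcal F_N$ is not a single point, then it contains a matrix with column space $N$, and all its points are nondegenerate for the restricted problem.*

*Proof* If the forms were dependent, $\mathcal F_N$ would be given in $\mathbb S(N)$ by at most $r_\triangle$ equations. By (B) it would contain a matrix of rank below $r$. This proves the first assertion.

Suppose that $X\in\mathcal F_N$ is degenerate for the restricted problem. Then there is a nontrivial combination $V$ of the $A_i$ such that $\mathcal R(X)$ lies in the kernel of $V|_N$. Choose a point of $\mathcal E$ whose column space $L$ is contained in $\mathcal R(X)$.

If $h^TVh=0$ for some $h\in N\setminus L$, then $V$ vanishes on $L+\mathbb Rh$. This contradicts the first assertion, applied to that subspace. Hence $V|_N$ is semidefinite with kernel exactly $L$. Every $X'\in\mathcal F_N$ satisfies $V\bullet X'=V\bullet X=0$. So $\mathcal F_N=\mathcal F_L$ is a single point.

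Finally, suppose that no matrix in $\mathcal F_N$ has column space $N$. Separation gives a combination $V$ such that $V|_N$ is nonzero and positive semidefinite, and $V\bullet X=0$ on $\mathcal F_N$. The points of $\mathcal F_N$ are then degenerate, and the preceding argument applies. □

Thus every such restricted problem is again bounded, with least rank $r$ and excess one.

Until Theorem 3 we suppose that $\mathcal F$ is not a point. By Propositions 1 and 4, we may identify $\mathcal E$ with a compact smooth hypersurface in $G$.

This hypersurface is connected and simply connected. Indeed, for almost every $C$ the objective function is a Morse function on $\mathcal E$ and has a unique minimizer on $\mathcal F$. At any other critical point, $V_{22}$ has an eigenvector $h$ with a negative eigenvalue. The form (4) is negative definite on the $r$-dimensional space $\{hz^T:z\in\mathbb R^r\}$, and $T_X$ has codimension one. So the index of the point is at least $r-1\ge2$. Therefore $\mathcal E$ has the homotopy type of a cell complex with one vertex and no one-dimensional cells.

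Next we define the region enclosed by $\mathcal E$. Let $\tilde G\to G$ be the double covering by oriented subspaces. The manifold $\tilde G$ is simply connected. The preimage of $\mathcal E$ consists of two disjoint copies $\mathcal E_1$ and $\mathcal E_2$, each of which divides $\tilde G$ into two parts.

Let $U_1$ be the closed part bounded by $\mathcal E_1$ that does not contain $\mathcal E_2$. Let $U_2$ be its image under reversal of orientation. The set $U_2$ is connected, misses $\mathcal E_1$, and contains $\mathcal E_2$. Hence $U_1\cap U_2=\emptyset$. It follows that $U_1$ projects diffeomorphically onto a compact connected manifold $U\subset G$ of dimension $rc$ with boundary $\mathcal E$. We call $U$ the *inner region*.

By van Kampen's theorem, $\pi_1(U)$ is a free factor of $\pi_1(\tilde G)$, so $U$ is simply connected. The complement $G\setminus\mathcal E$ has two components, $\operatorname{int}U$ and $G\setminus U$. The second has the connected preimage $\tilde G\setminus(U_1\cup U_2)$. On the other hand, no nonempty subset of $U$ has a connected preimage. We conclude:

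(∗) *A subset of $G\setminus\mathcal E$ with connected preimage in $\tilde G$ does not meet $U$.*

For a hyperplane $N$, let $G_N$ be the set of $L\in G$ contained in $N$.

**Proposition 5** *Let $n\ge r+2$, and let $N$ be a hyperplane. If $\mathcal F_N$ is empty, then $U\cap G_N$ is empty. If $\mathcal F_N$ is a point, then $U\cap G_N$ is a point. Otherwise $U\cap G_N$ is the inner region $U_N$ of the restricted problem.*

*Proof* The preimage of $G_N$ in $\tilde G$ is a connected manifold of dimension at least three. It remains connected after the removal of two points. So the first two assertions follow from (∗).

In the third case, the extreme points of the restricted problem form the hypersurface $\mathcal E\cap G_N=\partial U_N$ of $G_N$. The set $G_N\setminus U_N$ has a connected preimage and therefore misses $U$.

By (3), the tangent space of $\partial U_N$ at a point $X$ is the intersection of $T_X$ with the tangent space of $G_N$. This intersection has codimension one in the latter space. Hence $G_N$ crosses $\mathcal E$ transversally and contains interior points of $U$. These points lie in $\operatorname{int}U_N$, which is connected and misses $\mathcal E$. Thus $U_N\subseteq U$. □

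We also need the cohomology of $\mathcal E$ in low degrees. It is obtained by decomposing $\mathcal F$ according to rank into bundles over subsets of Grassmann manifolds. Decompositions of this kind for the whole cone are used in [16]. Below, coefficients lie in an arbitrary field, and $H_c^*$ denotes cohomology with compact supports.

**Proposition 6** *If $n\ge r+2$, then $\tilde H^i(\mathcal E)=0$ for $i\le r-1$.*

*Proof* For $s>r$, let $\mathcal F^{(s)}$ be the set of feasible matrices of rank $s$, and let $G^{(s)}$ be the set of their column spaces. By Proposition 4, $\mathcal A$ maps $\mathbb S(N)$ onto $\mathbb R^m$ for every $N\in G^{(s)}$.

Consequently, $G^{(s)}$ is an open subset of a Grassmann manifold of dimension $g_s=s(n-s)$. Moreover, $\mathcal F^{(s)}$ is an open subset, with nonempty convex fibers, of an affine bundle over $G^{(s)}$ of rank $d_s=s_\triangle-m$. It is therefore a manifold of dimension $g_s+d_s$, homotopy equivalent to $G^{(s)}$. Poincaré duality gives

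$$H_c^i(\mathcal F^{(s)})\cong H_{g_s+d_s-i}(G^{(s)};\mathcal O_s),$$

where $\mathcal O_s$ is a local coefficient system. This group vanishes for $i<d_s$. It also vanishes for $i=d_s$ if $G^{(s)}$ has no compact component.

We have $d_{r+1}=r$ and $d_s>r$ for $s\ge r+2$. By Theorem 2, there is a hyperplane $N$ with $\mathcal F_N=\emptyset$. Its subspaces of dimension $r+1$ do not belong to $G^{(r+1)}$. So $G^{(r+1)}$ is a proper open subset of a connected manifold and has no compact component.

Thus $H^i_c(\mathcal F^{(s)})=0$ for all $s>r$ and $i\le r$. The exact sequences of the rank filtration give $H^i_c(\mathcal F\setminus\mathcal E)=0$ for $i\le r$. Since $\mathcal F$ is compact and convex, the assertion follows from the exact sequence

$$H^i(\mathcal F)\to H^i(\mathcal E)\to H_c^{i+1}(\mathcal F\setminus\mathcal E).\qquad\square$$

**Theorem 3** *Let $\mathcal F$ be bounded, $p=1$ and $r\ge3$, and suppose that $\mathcal F$ is not a single point. Then $\mathcal F$ contains a positive definite matrix, the problem is quasi-regular, and the set $\mathcal E$ of its extreme points is diffeomorphic to $S^{r(n-r)-1}$. If $n\ge r+2$, the column spaces of the extreme points form the boundary of a smoothly embedded closed ball in $G$.*

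*Proof* The first two assertions follow from Proposition 4 with $N=\mathbb R^n$. We show by induction on $c=n-r$ that $U$ is acyclic, that is, $\tilde H^*(U)=0$ over every field.

Let $c=1$. Then $\mathcal F$ is a convex body of dimension $(r+1)_\triangle-m=r$. Its relative boundary consists of the singular feasible matrices and so equals $\mathcal E$. This boundary is smooth, and radial projection is a diffeomorphism of it onto $S^{r-1}$. Since $\tilde G=S^r$, Alexander duality shows that $U_1$, and hence $U$, is acyclic.

Let $c\ge2$. Consider the space

$$T=\{(L,v)\in U\times S^{n-1}:\ v\perp L\}.$$

The fiber of its second projection over $v$ is $U\cap G_{v^\perp}$. By Proposition 5 and the induction hypothesis, this fiber is empty for $v\in\mathcal I$, and is nonempty and acyclic for all other $v$. The Vietoris–Begle theorem identifies $H^*(T)$ with the Čech cohomology of $S^{n-1}\setminus\mathcal I$. By Theorem 2, this is a proper compact subset of the sphere. Hence

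$$H^i(T)=0,\qquad i\ge n-1. \tag{8}$$

The first projection makes $T$ a bundle over $U$ with fiber $S^{c-1}$. The bundle is orientable, because $U$ is simply connected. Let $a$ be the largest degree with $H^a(U)\ne0$. The Gysin sequence

$$H^{a+c-1}(T)\to H^a(U)\to H^{a+c}(U)=0$$

and (8) give $a+c-1\le n-2$, that is, $a\le r-1$. Thus the cohomology and homology of $U$ vanish in all degrees from $r$ on.

For $i\le r-1$ we have $rc-i\ge r$. Lefschetz duality therefore yields

$$H^i(U,\mathcal E)\cong H_{rc-i}(U)=0.$$

So the restriction $H^i(U)\to H^i(\mathcal E)$ is injective for $i\le r-1$. By Proposition 6, $\tilde H^i(U)=0$ in these degrees as well. This completes the induction.

For $c\ge2$, the compact manifold $U$ has dimension $rc\ge6$. Being acyclic over every field, it has the integral homology of a point. Both $U$ and its boundary are simply connected. By Smale's theorem [17, §9, Proposition A], a compact smooth manifold with these properties is diffeomorphic to a closed ball. Hence $\mathcal E=\partial U$ is diffeomorphic to $S^{rc-1}$. □

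## 6 Examples

The examples below are bounded and quasi-regular. They show that the restrictions on $r$ and $p$ in Theorems 2 and 3 cannot be dropped.

*Example 1* Let $1\le p<r$. Divide the last $c$ coordinates into $p$ nonempty groups of sizes $c_1,\dots,c_p$. Require that the upper left $r\times r$ block of $X$ equal $I_r$, and that the diagonal block of each group have trace one. These are $r_\triangle+p$ independent equations, and the least rank is $r$.

The extreme points are the matrices $[I_r;W][I_r;W]^T$ in which each group of rows of $W$ has Frobenius norm one. A combination of the constraint matrices has the form $\operatorname{diag}(Y,t_1I_{c_1},\dots,t_pI_{c_p})$. It annihilates $[I_r;W]$ only if it is zero, so the extreme points are nondegenerate. We obtain

$$\mathcal E\cong S^{rc_1-1}\times\dots\times S^{rc_p-1}.$$

For $p=1$, the hypotheses of Theorem 3 are thus realized for all $n>r\ge3$. For $p\ge2$, the set $\mathcal E$ is not a sphere. In general it is not even determined by $m$ and $n$, as the partitions $4=1+3=2+2$ show.

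*Example 2* This example comes from the Hopf map. Identify $\mathbb R^4$ with $\mathbb C^2$. Let $\mathcal A$ be the linear map from $\mathbb S^4$ onto the Hermitian matrices of order two that takes the real matrix $xx^T$ to the complex matrix $xx^*$. The condition $\mathcal AX=I_2$ consists of four real equations and implies $\operatorname{tr}X=2$.

There is no feasible matrix of rank one. The matrix $xx^T+yy^T$ is feasible exactly when $[x,y]$ is unitary. A Hermitian matrix annihilating such $x$ and $y$ is zero, which gives nondegeneracy.

Here $r=2$, $p=1$, and $\mathcal E\cong\mathrm U(2)/\mathrm O(2)$. This three-dimensional manifold has infinite fundamental group. So Theorem 3 does not extend to $r=2$.

*Example 3* Let $r\ge2$, $n=r+1$, and

$$\mathcal F=\{\operatorname{diag}(I_{r-1},Z):\ Z\in\mathbb S^2,\ Z\succeq0,\ \operatorname{tr}Z=1\}.$$

The least rank is $r$, and $m=n_\triangle-2$, so $p=r-1$. A combination of the constraint matrices that annihilates an extreme point must be a multiple of $vv^T$, where $v$ spans the kernel of that point. Its lower right $2\times2$ block must also be a multiple of $I_2$. Hence the combination is zero, and the extreme points are nondegenerate.

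Every unit vector supported on the last two coordinates is annihilated by some feasible matrix. Therefore the projection onto the first $r-1$ coordinates does not vanish on $\mathcal I$, and $\gamma(\mathcal I)\le r-1$. The condition $p\le r-2$ in Theorem 2 is thus sharp for every $r\ge2$.

## 7 Conclusion

The rank condition behind the simplex method of [3] strongly restricts the feasible set. With excess zero and $r\ge2$, the extreme points form a Euclidean space. With excess one and $r\ge3$, the extreme points of a bounded feasible set other than a point form a sphere. In both cases nondegeneracy follows from the other assumptions.

From excess two on, the topological type is in general no longer determined by the dimensions. For bounded problems the least rank is still given by a genus as long as $p\le r-2$. A description of all the manifolds that occur for $p\ge2$, and the case of unbounded feasible sets with positive excess, are not obtained here.
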